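# Pessimistic semivectorial bilevel programs with a linear lower level: an exact algorithm and a product law for box and network followers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semivectorial bilevel programming problems with $n\ge1$ upper-level variables and $l\ge2$ lower-level objectives. The data are affine in the lower-level variable and polynomial in the upper-level variable, and the feasible sets are nonempty and compact. We give an exact algorithm for the pessimistic and partial cooperation formulations. It computes the optimal value, decides whether a solution exists, and tests local optimality, without any qualification condition. For input length $L$, it takes time $L^{O(nl)}$ if the follower optimizes over a box, and $L^{O(nl\log L)}$ if the follower routes a unit flow through an acyclic network. In the optimistic formulation, $nl$ can be replaced by $n+l$. Under the Exponential Time Hypothesis, we prove that all four exponents are optimal up to an absolute constant factor. For $n\ge2$ this also holds for testing local optimality. For these followers, therefore, any departure from full cooperation turns the sum of the two dimensions into their product.

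**MSC:** 90C26; 90C29; 90C31; 90C60

**Keywords:** semivectorial bilevel programming; pessimistic formulation; partial cooperation; weakly efficient solution; exact algorithm; Exponential Time Hypothesis

## 1 Introduction

In a bilevel programming problem, a leader fixes a decision and a follower answers by solving an optimization problem in which that decision is a parameter. Following Bonnel and Morgan [1], the problem is called semivectorial when the follower has several objectives. We study the class with a linear lower level that was singled out by Liu, Wan, Chen and Wang [2, Section 5]:

$$\text{(BP)}:\quad \text{‘}\min_x\text{’}\ F(x,z)\quad\text{s.t. } x\in X=\{x\in R^n\mid G(x)\le0\},\ z\in\Psi_{\rm wef}(x). \tag{1.1}$$

Here $\Psi_{\rm wef}(x)$ is the set of weakly efficient solutions of

$$R^l_+-\min_z\ A(x)z\quad\text{s.t. } z\in Z(x)=\{z\in R^m\mid C(x)z=d(x),\ z\ge0\}. \tag{1.2}$$

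Throughout, $n\ge1$, $l\ge2$, and the following hypotheses hold.

**Hypothesis 1** The set $X$ and the sets $Z(x)$, $x\in X$, are nonempty and compact.

**Hypothesis 2** $F(x,z)=\langle c(x),z\rangle+c_0(x)$, and the entries of $A,C,d,c,c_0,G$ are polynomials with rational coefficients.

We write $L$ for the input length, with coefficients in binary and exponents in unary. The optimistic and pessimistic value functions are

$$\varphi_o(x)=\min_{z\in\Psi_{\rm wef}(x)}F(x,z),\qquad \varphi_p(x)=\max_{z\in\Psi_{\rm wef}(x)}F(x,z).$$

As in the strong-weak model [3], a rational degree of cooperation $\beta\in[0,1]$ gives the problem

$$\min_{x\in X}\ \varphi_\beta(x),\qquad \varphi_\beta=\beta\varphi_o+(1-\beta)\varphi_p. \tag{1.3}$$

To *solve* (1.3) means to compute its infimum, to decide whether it is attained, and if so to return a minimizer. To *test local optimality* means to decide whether a given rational point is a local minimizer of $\varphi_\beta$ on $X$.

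For the optimistic formulation, a penalty method was given in [1] and an exact enumeration method by Calvete and Galé [4]. Necessary optimality conditions were derived by Dempe, Gadhi and Zemkoho [5] and by Lafhim and Zemkoho [6].

For the pessimistic formulation, Liu *et al.* [2] scalarized the lower level and obtained necessary conditions under calmness and further qualification conditions. They closed by asking for solution algorithms and for a study of partial cooperation. Giovannelli, Kent and Vicente [7] later proposed gradient-type methods for a smooth version of the problem.

Several related models are known to be hard. Bilevel problems with an uncertain follower's objective were treated in [8, 9]. Aussel, Salas and Schmidt [10] showed that linear problems with several followers are NP-complete in the optimistic case and $\Sigma_2^p$-complete in the pessimistic case. In these results the dimensions grow with the input. Buchheim and Duer [11] took the dimensions of a scalar follower as parameters. Sugishita and Carvalho [12] proved that linear bilevel programming is NP-hard with a single upper-level variable. Fixing $n$ and $l$ can therefore help only if the follower's problem has some structure.

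Scalarization adds $l-1$ weights to the $n$ variables of the leader in both formulations. This suggests that $n+l$ is the relevant dimension in both. Our main work shows that this is true only under full cooperation, for two basic followers:

- a *box follower*, for which $Z(x)$ is a unit cube, written with slack variables;
- a *network follower*, for which $Z(x)$ is the set of unit source-sink flows in a given acyclic digraph.

The running times for solving (1.3) are as follows.

| Follower | Optimistic, $\beta=1$ | Pessimistic or partial, $\beta<1$ |
|---|---|---|
| Box | $L^{\Theta(n+l)}$ | $L^{\Theta(nl)}$ |
| Network | $L^{\Theta((n+l)\log L)}$ | $L^{\Theta(nl\log L)}$ |

The upper bounds are unconditional (Theorem 5.1). The lower bounds assume the Exponential Time Hypothesis and hold for every fixed $n$, $l$ and $\beta$, with absolute constants (Theorem 5.2). For $n\ge2$, the same table applies to testing local optimality. It thus gives the cost of checking any optimality condition that is both necessary and sufficient.

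There are two main ideas. The first is a counting theorem for the whole class (1.1). It bounds the number of different reaction patterns by the number of ways in which $2n$ copies of the scalarized follower can answer a common decision (Theorem 4.1). For networks this gives the exponent $nl\log L$, whereas projecting all scalarized cells to the leader's space gives $n(n+l)\log L$. The second is that an adverse follower can use all of its weights to read a single upper-level variable. The amount of information that the leader must put into each variable is then proportional to $l$ (Theorem 4.3).

Some ingredients are known. Counting parameter cells along a parallel algorithm goes back to Megiddo [13] and Mulmuley [14], and the use of edge directions follows Onn and Rothblum [15]. The optimistic upper bounds and the upper bounds for boxes follow from such standard arguments. The optimistic lower bound for boxes is of the type proved in [16]. Products of block sizes appear in the general upper bounds for real quantifier elimination [17, 18], and extracting digits with quantified variables is a classical source of lower bounds in logic [19]. Our network construction uses the doubling idea of Carstensen [20], as developed in [21, 22]. Those papers bound the number of parametric shortest paths; we need a network that recognizes a prescribed set of parameters.

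Section 2 collects the tools. Section 3 reformulates (1.3) by means of decision schemes. Section 4 proves the general upper and lower bounds, and Section 5 applies them to box and network followers.

## 2 Preliminaries

Time is counted in bit operations. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Weakly efficient solutions and scalarization

**Definition 2.1** A point $z\in Z(x)$ is weakly efficient for (1.2) if no $z'\in Z(x)$ satisfies $A(x)z'<A(x)z$ in every component.

Let $Y=\{y\in R^l\mid y\ge0,\ \sum_jy_j=1\}$, and let $\Psi(x,y)$ be the set of minimizers of $\langle y,A(x)z\rangle$ over $Z(x)$.

**Theorem 2.1** ([23]; see also [2, Theorem 3.1]) *For every $x\in X$, we have $\Psi_{\rm wef}(x)=\bigcup_{y\in Y}\Psi(x,y)$.*

### 2.2 Tools from real algebraic geometry and complexity

The *sign vector* of a list of polynomials at a point records their signs in $\{-,0,+\}$.

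**Theorem 2.2** ([18, Chapters 7 and 13 and Section 14.2]) *Consider at most $s$ polynomials in $D$ variables, of degree at most $\delta$, where $s,\delta\ge2$. Let their coefficients be rational and of length at most $b$.*

(i) *They have at most $(10s\delta)^D$ sign vectors on $R^D$.*

(ii) *These sign vectors can be listed in time $(s\delta)^{O(D)}b^{O(1)}$.*

(iii) *Given some of the sign vectors, consider the set of points that realize them. The infimum of any one of the polynomials on this set, and a minimizer if one exists, can be computed as real algebraic numbers within the same time bound.*

**Lemma 2.1** ([24, Chapter 3]) *Let $M$ be a real $s\times l$ matrix of rank $l$. The set $\{\operatorname{sgn}(My)\mid y\in R^l\}$ is determined by the signs of the $l\times l$ minors of $M$, and can be computed from them in time $s^{O(l)}$.*

For the time bound, recall that the nonzero sign vectors of minimal support are read off from the minors containing $l-1$ fixed rows. All other nonzero sign vectors arise from these by composition, and there are $s^{O(l)}$ of them.

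The *Exponential Time Hypothesis* (ETH) [25] states that, for some $s_3>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{s_3\nu})$. We assume that no clause occurs twice and that each clause has exactly three literals, possibly repeated.

## 3 Decision scheme reformulation of the semivectorial bilevel programming problem

We describe an algorithm for the scalarized lower-level problem by the signs that it inspects. A *test* is a vector $p(x)$ of $l$ rational polynomials. Its outcome at $(x,y)$ is the sign of $\langle y,p(x)\rangle$. Since $\sum_jy_j=1$, the sign of a polynomial in $x$ alone is a special case.

**Definition 3.1** A *decision scheme* of depth $h$ is a finite rooted tree, with all leaves at depth $h$, that has the following properties.

(i) Each inner node carries a list of tests, possibly empty. A point $(x,y)\in X\times Y$ starts at the root and moves at each node to the child labelled with the vector of outcomes. The set of points that visit a node $\sigma$ is its *cell* $K_\sigma$. Only nodes with nonempty cells are kept.

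(ii) Each leaf $\sigma$ carries rational functions $v^-_\sigma(x)$ and $v^+_\sigma(x)$. For $(x,y)\in K_\sigma$, their denominators are nonzero and

$$v^-_\sigma(x)=\min_{z\in\Psi(x,y)}F(x,z),\qquad v^+_\sigma(x)=\max_{z\in\Psi(x,y)}F(x,z).$$

The tree is not stored. It is given by a subroutine that returns the data of a node from the outcomes leading to it. The scheme has *size* $S\ge L$ if this subroutine takes time at most $S^n$, and if $S$ bounds $h$, the number of tests at a node, and all degrees and coefficient lengths. We count $\beta$ and any point to be tested as part of the input.

**Proposition 3.1** *Every instance of* (1.1) *has a decision scheme given by the simplex method. Its size is polynomial in $L$ and in the largest number of pivots made for any $(x,y)\in X\times Y$.*

*Proof* Test the signs of $d(x)$, change the signs of rows accordingly, and add artificial variables. Using Bland's rule, minimize first the sum of the artificial variables and then $\langle y,A(x)z\rangle$. After each phase, delete the nonbasic columns with positive reduced cost, which restricts the problem to the optimal face. Finally minimize and maximize $F$ on the remaining face $\Psi(x,y)$.

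Each tableau entry is a quotient of minors. The weights occur only in the cost row, and there linearly. After clearing denominators, every branching is therefore a test. The minors have degree and coefficient length $L^{O(1)}$ and can be computed by interpolation in time $L^{O(n)}$. The last two bases give $v^\pm_\sigma$. Short branches are padded with nodes that have no tests. □

The number of pivots may be exponential. Section 5 uses much shallower schemes.

**Definition 3.2** For $x\in X$, the *profile* $\Sigma_j(x)$ is the set of nodes of depth $j$ visited by the points $(x,y)$, $y\in Y$. We put $\Sigma(x)=\Sigma_h(x)$ and

$$\tau_r=\Big|\bigcup_{x\in X}\Sigma(x)^r\Big|.$$

Thus $\tau_1$ is the number of leaves. In general, $\tau_r$ counts the tuples of leaves reached by $r$ followers who have their own weights and face the same decision. Theorem 2.1 immediately gives the following reformulation.

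**Proposition 3.2** *For every $x\in X$,*

$$\varphi_\beta(x)=\beta\min_{\sigma\in\Sigma(x)}v^-_\sigma(x)+(1-\beta)\max_{\sigma\in\Sigma(x)}v^+_\sigma(x). \tag{3.1}$$

The weights can also be eliminated from the description of the profiles.

**Lemma 3.1** *For every node $\sigma$, one can compute in time $S^{O(n+l)}$ a list $\mathcal P_\sigma$ of $S^{O(l)}$ polynomials in $x$, of degree at most $S^2$, with the following property. Let $x\in X$, and let $\sigma'$ lie on the path from the root to $\sigma$. Then the signs of $\mathcal P_\sigma$ at $x$ determine, in time $S^{O(l)}$, whether some point $(x,y)$ visits $\sigma'$ and which children of $\sigma'$ are visited by such points.*

*Proof* Form the matrix whose rows are the $l$ unit vectors and all tests on the path, including those at $\sigma$. It has $O(S^2)$ rows and rank $l$ for every $x$. Let $\mathcal P_\sigma$ consist of its $l\times l$ minors and apply Lemma 2.1. The unit rows show which sign vectors come from a vector $y\ge0$, $y\ne0$. Rescaling such a vector into $Y$ changes no sign. □

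## 4 Main results

### 4.1 The number of profiles

A profile is a subset of the $\tau_1$ leaves, and Lemma 3.1 directly bounds the number of profiles by $\tau_1^nS^{O(nl)}$. This estimate ignores which leaves can occur together. The next lemma uses that information. Its proof is a fingerprint argument in the manner of Kleitman and Winston [26].

**Lemma 4.1** *Let $\mathcal F$ be a nonempty finite family of nonempty finite sets. Let $\tau$ be the number of ordered $2n$-tuples, with repetitions allowed, whose entries lie in a common member of $\mathcal F$. Suppose that, for some $Q\ge1$ and all $u\ge1$, every set of at most $u$ elements contains at most $(Qu)^n$ members of $\mathcal F$. Then*

$$|\mathcal F|\le4Q^{2n}\tau^3 .$$

*Proof* Let $\kappa$ be the largest size of a member, so that $\kappa^{2n}\le\tau$. Put $K=|\mathcal F|^{1/(2n)}$. We may assume $K>1$.

For a set $I$, let $\mathcal F_I$ consist of the members that contain $I$. If $\mathcal F_I\neq\emptyset$, call an element *frequent for $I$* when it belongs to at least $|\mathcal F_I|/K$ members of $\mathcal F_I$. By double counting, at most $\kappa K$ elements are frequent for $I$.

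Fix $\Sigma\in\mathcal F$ and start with $I=\emptyset$. As long as $\Sigma$ has an element that is not frequent for $I$, add one such element to $I$. Each step divides $|\mathcal F_I|$ by more than $K$, while $\Sigma$ remains in $\mathcal F_I$. The process therefore stops with $|I|<2n$. At that point every element of $\Sigma$ is frequent for $I$.

A nonempty final set $I$ is the set of entries of one of the $\tau$ tuples. Hence at most $\tau+1\le2\tau$ final sets occur, and each accounts for at most $(Q\kappa K)^n$ members. Consequently

$$K^{2n}\le2\tau(Q\kappa K)^n .$$

Dividing by $K^n$ and squaring gives $|\mathcal F|\le4\tau^2Q^{2n}\kappa^{2n}\le4Q^{2n}\tau^3$. □

**Theorem 4.1** *A decision scheme of size $S$ has at most $\tau_{2n}^3S^{O(nl)}$ different profiles at each depth.*

*Proof* Since $\Sigma_j(x)$ consists of the ancestors at depth $j$ of the members of $\Sigma(x)$, it suffices to count $\mathcal F=\{\Sigma(x)\mid x\in X\}$.

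Let $U$ be a set of at most $u$ leaves. By Lemma 3.1, the set $\Sigma(x)\cap U$ is determined by the signs of $uS^{O(l)}$ polynomials in $n$ variables of degree at most $S^2$. By Theorem 2.2(i), it takes at most $(uS^{O(l)})^n$ values. In particular, at most that many profiles are contained in $U$. Apply Lemma 4.1 with $Q=S^{O(l)}$ and $\tau=\tau_{2n}$. □

### 4.2 Exact solution and optimality test

**Theorem 4.2** *Given a decision scheme of size $S$, one can solve* (1.3) *and test local optimality*

(i) *in time $\tau_{2n}^{O(1)}S^{O(nl)}$ for every rational $\beta\in[0,1]$;*

(ii) *in time $\tau_1S^{O(n+l)}$ for $\beta=1$.*

*Proof* (i) Let $\kappa$ be the largest size of a profile, so that $\kappa^{2n}\le\tau_{2n}$. For a profile $\Sigma$ of depth $j$, put $X_\Sigma=\{x\in X\mid\Sigma_j(x)=\Sigma\}$. Let $\mathcal P_\Sigma$ consist of the components of $G$ and the lists $\mathcal P_\sigma$, $\sigma\in\Sigma$. It has $\kappa S^{O(l)}$ members.

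The signs of $\mathcal P_\Sigma$ at $x$ determine whether $x\in X_\Sigma$. To see this, consider the subtree formed by $\Sigma$ and its ancestors. By induction on the depth, a point $x\in X$ lies in $X_\Sigma$ exactly when, at every node of this subtree of depth less than $j$, the children visited over $x$ are its children in the subtree. Lemma 3.1 decides this. If $x\in X_\Sigma$ and $j<h$, the same lemma also gives $\Sigma_{j+1}(x)$.

Start with the single profile of depth $0$. For each profile $\Sigma$ of depth $j<h$, list the sign vectors of $\mathcal P_\Sigma$, keep those that describe points of $X_\Sigma$, and read off the profiles of depth $j+1$. Remove duplicates. This produces all profiles and no other sets. By Theorem 2.2(ii), the time per profile is $\kappa^{O(n)}S^{O(nl)}$.

Now let $\Sigma$ have depth $h$. Introduce a variable $t$. Add to $\mathcal P_\Sigma$ the polynomial $t$, the denominators of all $v^\pm_\sigma$, $\sigma\in\Sigma$, and the numerators of

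$$v^-_\sigma-v^-_{\sigma'},\qquad v^+_\sigma-v^+_{\sigma'},\qquad t-\beta v^-_\sigma-(1-\beta)v^+_{\sigma'}\qquad(\sigma,\sigma'\in\Sigma).$$

By (3.1), the signs of the enlarged list determine whether $(x,t)$ lies on the graph of $\varphi_\beta$ over $X_\Sigma$. Theorem 2.2(iii) gives the infimum of $t$ on this graph, with a minimizer if there is one, in time $\kappa^{O(n)}S^{O(nl)}$. The finitely many sets $X_\Sigma$ partition $X$, so comparing the results solves (1.3).

To test a rational point $\bar x\in X$, find its profile and compute the rational number $\varphi_\beta(\bar x)$. For every $\Sigma$, compute in the same way

$$\inf\{\|x-\bar x\|^2\mid x\in X_\Sigma,\ \varphi_\beta(x)<\varphi_\beta(\bar x)\}. \tag{4.1}$$

Then $\bar x$ is a local minimizer if and only if all these infima are positive, where $\inf\emptyset=+\infty$. Theorem 4.1 and the inequality $\kappa^{2n}\le\tau_{2n}$ give the total time.

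(ii) Each cell is described by $S^{O(1)}$ polynomials in $(x,y)$. By Theorem 2.2(ii), the children of a node can be listed in time $S^{O(n+l)}$, and hence all leaves in time $\tau_1S^{O(n+l)}$. Minimizing $v^-_\sigma$ over $K_\sigma$ for each leaf solves the optimistic problem.

For the local test, compute $\varphi_o(\bar x)$ from the leaves whose cells meet $\{\bar x\}\times Y$. Then replace (4.1) by the infimum of $\|x-\bar x\|^2$ over the points $(x,y)\in K_\sigma$ with $v^-_\sigma(x)<\varphi_o(\bar x)$. □

**Corollary 4.1** *For a scheme of size $S$ and depth $h\ge1$, we have $\tau_1\le S^{O((n+l)h)}$ and $\tau_{2n}\le S^{O(nlh)}$. The two running times in Theorem* 4.2 *are therefore $S^{O(nlh)}$ and $S^{O((n+l)h)}$.*

*Proof* Follow $r$ points $(x,y^1),\dots,(x,y^r)$ down the tree together. Given their nodes at one depth, their next nodes are determined by the signs of at most $rS$ polynomials of degree at most $S+1$ in $n+r(l-1)$ variables. Theorem 2.2(i) yields

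$$\tau_r\le(20rS^2)^{(n+r(l-1))h}.$$

Take $r=1$ and $r=2n$, and use $n\le S$. □

### 4.3 Lower bounds from detectors

For integers $k\ge4$ and $1\le g\le k$, put $q=2^{3k}$ and $M=q^4$.

**Definition 4.1** A *$(k,g)$-digit set* is a set

$$T=\Big\{\sum_{i=0}^{g-1}r_iM^i\ \Big|\ r_i\in R_i\Big\},\qquad\emptyset\ne R_i\subset\{0,\dots,q-1\}.$$

We write $T^*$ for the digit set in which every $R_i$ is full. Its elements have $3kg$ free binary digits, and prescribing some of them gives another digit set. The set $\{0\}$ is a digit set as well.

**Definition 4.2** A *detector* for $T$ with tolerance $\epsilon\in(0,1/2]$ consists of a polytope, a cost vector depending affinely on a real parameter $\mu$, and a linear function $\chi$. For every $\mu$, each minimizer $z$ of the cost over the polytope must satisfy $0\le\chi(z)\le1$ and

$$\chi(z)=1\ \text{ if }\operatorname{dist}(\mu,T)\le\epsilon/2,\qquad\chi(z)=0\ \text{ if }\operatorname{dist}(\mu,T)>3\epsilon/4 .$$

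From now on, put

$$E=nl\ \text{ if }\beta<1,\qquad E=n+l\ \text{ if }\beta=1. \tag{4.2}$$

**Theorem 4.3** *Let $\mathcal Z$ be a class of polytopes closed under Cartesian products, and let $g=g(k)$. Suppose that, for every $(k,g)$-digit set and every rational tolerance, a detector with polytope in $\mathcal Z$ can be built in time polynomial in $2^k$ and the length of the tolerance. Fix $n$, $l$ and $\beta$. For all sufficiently large $k$, the following assertions hold.*

(i) *Every* 3-*CNF formula with at most $Ekg/13$ variables can be transformed in time $2^{O(k)}$ into an instance of* (1.1) *and a rational number $\theta$, such that the formula is satisfiable if and only if $\inf_X\varphi_\beta<\theta$. In this instance, $X$ is a box, $Z(x)$ is a fixed member of $\mathcal Z$, $A$ is affine, and $F$ does not depend on $x$.*

(ii) *There is an instance of this form, of length $2^{O(k)}$, for which $\Psi_{\rm wef}$ takes at least $2^{\lfloor nlkg/13\rfloor}$ different values on $X$.*

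*The constants in $O(k)$ depend only on the degree of the polynomial in the hypothesis.*

*Proof* **Step 1: combining detectors.** For $\Delta>0$, let

$$\Lambda=\Big\{\lambda\in R^{l-1}\ \Big|\ \lambda\ge0,\ \sum_j\lambda_j\le\Delta\Big\}.$$

Take finitely many detectors and substitute for each parameter $\mu$ an affine function of $(x,\lambda)$, called the *input* of that detector. Let $Z$ be the product of their polytopes. Its combined cost vector $u(x,\lambda)$ is affine.

Let the $l$ rows of $A(x)$ be the values of $u(x,\cdot)$ at the $l$ vertices of $\Lambda$. As $y$ runs through $Y$, the vector $A(x)^\top y$ runs through all $u(x,\lambda)$, $\lambda\in\Lambda$. By Theorem 2.1, a point of $Z$ is weakly efficient exactly when, for some common $\lambda\in\Lambda$, it is optimal in every detector. We call a detector *active* at such a point if its value $\chi$ is positive.

**Step 2: one digit set per variable.** Let $\xi=(\xi_1,\dots,\xi_D)$ be either $x$, with $D=n$, or $(x,\lambda)$, with $D=n+l-1$. Take $X=[0,M^g]^n$ and $\Delta=lM^g$.

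Put $W=2^k$, and let $T^0$ be the digit set with all $R_i=\{0,\dots,W-1\}$. A point of $(T^0)^D$ has $Dkg$ free bits. Assign the Boolean variables to distinct bits.

Consider a clause $\gamma$ whose variables are stored in $\xi_{i_1},\xi_{i_2},\xi_{i_3}$, where the indices may coincide. For $\xi\in(T^0)^D$, the number

$$\mu_\gamma=\xi_{i_1}+W\xi_{i_2}+W^2\xi_{i_3}$$

belongs to $T^*$ and displays the bits of its three summands in disjoint positions. Thus the clause is false exactly when $\mu_\gamma$ lies in a digit set $T_\gamma$, obtained by prescribing three bits.

For each $i$, use a detector $\chi_i$ for $T^0$ with input $\xi_i$ and tolerance $1/(12W^2)$. For each clause, use a detector $\chi_\gamma$ for $T_\gamma$ with input $\mu_\gamma$ and tolerance $1/2$. Set

$$F=\sum_i(1-\chi_i)+\sum_\gamma\chi_\gamma,\qquad\theta=\tfrac12 .$$

If $\xi\in(T^0)^D$ encodes a satisfying assignment, then $F=0$ at every optimal response.

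Suppose that the formula is unsatisfiable, and take any $\xi$ and any optimal response. If some $\chi_i$ vanishes, then $F\ge1$. Otherwise every $\xi_i$ is within $1/(12W^2)$ of $T^0$. The assignment given by these nearby points falsifies some clause $\gamma$. Then $\operatorname{dist}(\mu_\gamma,T_\gamma)\le1/4$, so $\chi_\gamma=1$ and again $F\ge1$.

With $\xi=(x,\lambda)$, this gives the equivalence in (i) for $\beta=1$ and up to $(n+l-1)kg$ variables. With $\xi=x$, it gives the equivalence for every $\beta$ and up to $nkg$ variables, which suffices when $l\le13$.

**Step 3: reading one variable with many weights.** Now let $\beta<1$ and $l\ge14$. Put $J=4\lfloor(l-2)/12\rfloor$, so that $J\ge l/7$ and $3J+1\le l-1$. Let $\omega_1,\dots,\omega_J$ be the numbers

$$q^iM^{gi'},\qquad 0\le i<4,\quad 0\le i'<J/4 .$$

The sets $\omega_jT^*$ use disjoint positions in base $q$, and together they use all positions $0,\dots,gJ-1$. Hence every integer in $[0,q^{gJ}-1]$ has a unique representation

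$$\sum_{j=1}^J\omega_jt_j,\qquad t_j\in T^*, \tag{4.3}$$

and each of its bits is a free bit of exactly one $t_j$.

Take $X=[0,q^{gJ}-1]^n$. An integer point of $X$ has $3kgJn\ge nlkg/13$ bits. Assign the Boolean variables to distinct bits, and number the clauses $\gamma=1,\dots,\Gamma$.

Name $3J+1$ of the coordinates of $\lambda$ as $\lambda_0$ and $\lambda_{sj}$, where $1\le s\le3$ and $1\le j\le J$. The other coordinates are not used. Put

$$\Delta=\Gamma+3JM^g,\qquad\epsilon=\frac1{8(1+\sum_j\omega_j)} .$$

Let $U=q^{gJ}+\Delta\sum_j\omega_j$. This number bounds all $|\lambda_{sj}|$ and $|x_i-\sum_j\omega_j\lambda_{sj}|$ on $X\times\Lambda$. Define

$$H=2(U+M^g+1),\qquad\eta_\gamma=H(\lambda_0-\gamma).$$

Fix a clause $\gamma$, and suppose that the variable of its $s$th literal is stored in $x_{i(s)}$. One index $j$ in (4.3) holds this bit. For that index, let $T_{sj}$ consist of the elements of $T^*$ in which the bit makes the literal false. For the other indices, let $T_{sj}=T^*$. Attach to the clause the following $3J+4$ detectors, all with tolerance $\epsilon$.

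| Input | Digit set | Range of indices |
|---|---|---|
| $\eta_\gamma/\epsilon$ | $\{0\}$ | one detector |
| $\lambda_{sj}+\eta_\gamma$ | $T_{sj}$ | all $s,j$ |
| $\epsilon\big(x_{i(s)}-\sum_j\omega_j\lambda_{sj}\big)+\eta_\gamma$ | $\{0\}$ | all $s$ |

Let $F$ be the sum of the values $\chi$ over all detectors of all clauses.

If a detector of clause $\gamma$ is active, then $|\eta_\gamma|<U+M^g+1$, that is, $|\lambda_0-\gamma|<1/2$. So at most one clause has active detectors, and $0\le F\le3J+4$ on $\Psi_{\rm wef}(x)$. At $\lambda=0$ no detector is active. Therefore

$$\varphi_o\equiv0,\qquad\varphi_\beta=(1-\beta)\varphi_p .$$

Suppose that an integer point $\hat x\in X$ falsifies clause $\gamma$, and let $x\in X$ satisfy $\|x-\hat x\|_\infty\le1/2$. Take $\lambda_0=\gamma$, let $\lambda_{sj}$ be the terms $t_j$ in the representation (4.3) of $\hat x_{i(s)}$, and set the unused coordinates to zero. Then $\lambda\in\Lambda$, and every input of the clause is within $\epsilon/2$ of its digit set. All its detectors have value $1$, so $\varphi_p(x)=3J+4$. If the formula is unsatisfiable, this applies to every $x\in X$.

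Conversely, let $x\in X$ be an integer point, and suppose that all detectors of clause $\gamma$ are active at some weakly efficient point. The first detector gives $|\eta_\gamma|\le\epsilon^2$. The second group gives $t_{sj}\in T_{sj}$ with

$$|\lambda_{sj}-t_{sj}|\le3\epsilon/4+\epsilon^2\le\epsilon .$$

The third group gives $|x_{i(s)}-\sum_j\omega_j\lambda_{sj}|\le3/4+\epsilon$. Hence

$$\Big|x_{i(s)}-\sum_j\omega_jt_{sj}\Big|\le\frac34+\epsilon\Big(1+\sum_j\omega_j\Big)=\frac78 .$$

Both terms on the left are integers, so they are equal. By the uniqueness of (4.3), all three literals are false at $x$. It follows that $\varphi_p(x)\le3J+3$ whenever $x$ encodes a satisfying assignment. The threshold $\theta=(1-\beta)(3J+7/2)$ gives the equivalence in (i).

**Step 4: size, and assertion (ii).** For fixed $n,l,\beta$, both constructions use a number of detectors polynomial in $k$. The tolerances and the coefficients of the inputs have length polynomial in $k$. The time bound follows for large $k$.

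For (ii), take $\lfloor nlkg/13\rfloor$ Boolean variables and, for each of them, the clause that repeats it three times. Use Step 2 with $\xi=x$ if $l\le13$, and Step 3 otherwise. At a point $x$ that encodes an assignment, a clause is false exactly when all its detectors are active at some point of $\Psi_{\rm wef}(x)$. Thus $\Psi_{\rm wef}(x)$ determines the assignment. □

## 5 BP with box and network lower-level problems

### 5.1 Upper bounds

**Theorem 5.1** *Let $E$ be given by* (4.2). *One can solve* (1.3) *and test local optimality*

(i) *in time $L^{O(E)}$ for a box follower, and more generally when $C$ and $d$ are constant and the input includes a list containing all edge directions of $Z$;*

(ii) *in time $L^{O(E\log L)}$ for a network follower.*

*Proof* By Corollary 4.1, it suffices to give schemes of size $L^{O(1)}$, with depth $1$ and $O(\log L)$ respectively.

(i) For each listed direction $e$, test the signs of $\langle y,A(x)e\rangle$ and $\langle c(x),e\rangle$. A vertex minimizes a linear function on a face if and only if no incident edge of that face improves it. These signs therefore determine $\Psi(x,y)$, and also the vertices of $\Psi(x,y)$ that minimize or maximize $F$. Linear programming finds rational cost vectors with the observed signs, and then two such vertices. They give $v^\pm_\sigma$.

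(ii) Let the digraph have $N$ nodes, and identify a path $P$ with its incidence vector. Order paths lexicographically in two ways, by the keys

$$\big(\langle y,A(x)P\rangle,\ \langle c(x),P\rangle\big)\quad\text{and}\quad\big(\langle y,A(x)P\rangle,\ -\langle c(x),P\rangle\big).$$

Two known paths can be compared by two tests. Ties are broken by a fixed rule. The first round compares parallel arcs.

Suppose that a least path with at most $2^j$ arcs is known for every ordered pair of nodes that has such a path. A least path with at most $2^{j+1}$ arcs between two given nodes is then among at most $N$ concatenations of known paths. One round of $O(N^4)$ tests finds it for all pairs and both orders.

After $\lceil\log_2N\rceil$ such rounds, we know least source-sink paths in both orders. Since $\Psi(x,y)$ is the convex hull of the shortest paths, they give $v^\pm_\sigma$. For later use, we add one round that compares, for each arc, the shortest source-sink path through that arc with the shortest path overall. The leaf then determines the face $\Psi(x,y)$. □

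### 5.2 Construction of detectors

For a box, we recognize a digit set with $g=1$ by listing its elements. For a network, we shall recognize a digit set with $g=k$, which may have $2^{3k^2}$ elements, using only $2^{O(k)}$ arcs. The next lemma provides the construction. For arc weights $a$, we write $a(P)$ for their sum along $P$.

**Lemma 5.1** *Let $g\ge1$ and $\rho\ge2$ be integers, let $B\ge64\cdot4^g\rho^2$ be an even integer, and let $R_0,\dots,R_{g-1}$ be nonempty subsets of $\{0,\dots,\rho-1\}$. One can construct an acyclic network with $O(4^g\rho^2)$ arcs and integer arc weights $a,b$ of length $O(g\log B)$ such that:*

(i) *every source-sink path satisfies $b(P)\ge a(P)^2$;*

(ii) *the values $a(P)$ of the paths with equality are exactly the numbers $\sum_ir_iB^i$ with $r_i\in R_i$;*

(iii) *every source-sink path satisfies $a(P)=\sum_{i<g}r_i'(B/2)^i$ for some integers $0\le r_i'<2^g\rho$.*

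*Proof* Write each position $p\in\{1,\dots,2^g-1\}$ as $2^{v(p)}$ times an odd number, and call $v(p)$ its *level*. Put $\zeta_p=1$ if the odd number is $1$ modulo $4$, and $\zeta_p=-1$ otherwise. This is the paperfolding sequence. For $0<j<2^{v(p)}$, the positions $p+j$ and $p-j$ both have level $v(j)$, and their odd parts sum to a multiple of $4$. Hence

$$\zeta_{p+j}=-\zeta_{p-j}. \tag{5.1}$$

The nodes are the integer pairs $(p,s)$ with $0\le p<2^g$ and $|s|\le p\rho$, together with a sink. The source is $(0,0)$. For each $r\in R_{g-1-v(p)}$ there is an arc from $(p-1,s)$ to $(p,s+\zeta_pr)$. The last layer is joined to the sink by arcs of weight zero. A source-sink path is thus a word $(r_p)$, and it passes through the nodes $(p,s_p)$ with $s_p=\sum_{j\le p}\zeta_jr_j$.

Put $B_v=B^{g-1-v}$ and $w_p=(B/2)^{g-1-v(p)}$. For $0\le u<v(p)$, put

$$D_{p,u}=\zeta_p\big(s_{p+2^u-1}\,r_{p+2^u}-s_{p-2^u}\,r_{p-2^u}\big).$$

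Define

$$a(P)=\sum_pw_pr_p,\qquad b(P)=\sum_pw_p\Big(B_{v(p)}r_p^2+2\sum_{u<v(p)}B_uD_{p,u}\Big).$$

Each monomial here has the form $r_j$, $r_j^2$, $s_{j-1}r_j$ or $s_jr_j$, and so depends on one arc only. Thus $a$ and $b$ are sums of integer arc weights of the stated length. Level $g-1-i$ contains $2^i$ positions, which proves (iii).

Let $\mathbb E_v$ denote the average over the positions $p$ of level $v$, and put $\bar r_v=\mathbb E_vr_p$. Then $a(P)=\sum_vB_v\bar r_v$ and

$$b(P)-a(P)^2=\sum_vB_v^2\,\mathbb E_v(r_p-\bar r_v)^2+2\sum_{u<v}B_uB_v\big(\mathbb E_vD_{p,u}-\bar r_u\bar r_v\big). \tag{5.2}$$

Suppose that the word is constant on each of the levels $0,\dots,u$, and let $v(p)>u$. By (5.1), the terms at $p+j$ and $p-j$ cancel for $0<j<2^u$, so

$$s_{p+2^u-1}-s_{p-2^u}=\zeta_pr_p .$$

Also $r_{p\pm2^u}=\bar r_u$. Therefore $D_{p,u}=r_p\bar r_u$, and all terms with this $u$ vanish in the second sum of (5.2). In particular, a word that is constant on every level has $b(P)=a(P)^2$. These words give precisely the values listed in (ii).

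For any other word, let $v_0$ be the least level on which it is not constant. This level contains at most $2^{g-1}$ integers, not all equal, so their variance is at least $2^{-g}$. The first sum in (5.2) is thus at least $2^{-g}B_{v_0}^2$.

In the second sum, only terms with $v_0\le u<v$ remain. Each bracket has absolute value at most $2^{g+2}\rho^2$, and

$$\sum_{v_0\le u<v}B_uB_v\le4B_{v_0}^2/B .$$

Consequently

$$b(P)-a(P)^2\ge B_{v_0}^2\big(2^{-g}-2^{g+5}\rho^2/B\big)>0 .$$

This proves (i) and (ii). □

**Proposition 5.1** *The hypothesis of Theorem* 4.3 *holds for boxes with $g=1$, and for unit flow polytopes of acyclic networks with $g=k$.*

*Proof* A product of unit cubes is a unit cube. A product of unit flow polytopes is obtained by joining the networks in series.

For boxes, $|T|\le2^{3k}$. For each $t\in T$, take two variables $z_t,z_t'\in[0,1]$ with costs

$$t-\tfrac58\epsilon-\mu\qquad\text{and}\qquad t+\tfrac58\epsilon-\mu .$$

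At a minimizer, $z_t-z_t'$ lies in $[0,1]$. It equals $1$ if $|\mu-t|<5\epsilon/8$ and $0$ if $|\mu-t|>5\epsilon/8$. The intervals $|\mu-t|\le5\epsilon/8$ are disjoint, so $\chi=\sum_t(z_t-z_t')$ gives a detector.

For networks, let $\mathcal N$ be given by Lemma 5.1 with $B=M$, $\rho=q$ and the lists that define $T$. Let $\mathcal N'$ be given by the lemma with $B=M/2$, $\rho=2^kq$ and full lists. Both choices are admissible, because $M/2=2^{12k-1}\ge2^{10k+6}$ for $k\ge4$. By parts (ii) and (iii), every path $P$ of $\mathcal N$ has a partner $P'$ in $\mathcal N'$ with

$$a(P')=a(P),\qquad b(P')=a(P')^2 .$$

Join $\mathcal N$ and two copies $\mathcal N'_\pm$ of $\mathcal N'$ in parallel, each with its own entry arc. Give a path the cost

$$\begin{aligned}&(b-a^2)+(a-\mu)^2-\mu^2&&\text{in }\mathcal N,\\&(b-a^2)+(a\pm\epsilon-\mu)^2+\epsilon^2/2-\mu^2&&\text{in }\mathcal N'_\pm .\end{aligned}$$

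The terms $a^2$ and $\mu^2$ cancel. These costs are therefore sums of arc costs affine in $\mu$, with the terms that do not depend on the path placed on the entry arcs. Let $\chi$ be the flow on the entry arc of $\mathcal N$. In comparing paths we omit the common term $-\mu^2$.

If $\operatorname{dist}(\mu,T)\le\epsilon/2$, then some path of $\mathcal N$ costs at most $\epsilon^2/4$. Every path of $\mathcal N'_\pm$ costs at least $\epsilon^2/2$. Thus $\chi=1$ at every optimal flow.

If $\chi>0$ at an optimal flow, then some path $P$ of $\mathcal N$ is optimal. Put $r=|a(P)-\mu|$. In one of the two copies, the partner of $P$ costs $(r-\epsilon)^2+\epsilon^2/2$. Optimality of $P$ gives

$$\big(b(P)-a(P)^2\big)+2\epsilon r\le\tfrac32\epsilon^2<1 .$$

The bracket is a nonnegative integer, so it vanishes. Hence $a(P)\in T$ and $r\le3\epsilon/4$. Finally, the network has $2^{O(k)}$ arcs, and its costs are given by explicit formulas. □

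### 5.3 The product law

**Theorem 5.2** *Assume ETH. There is a constant $c_*>0$ such that the following holds for all fixed $n\ge1$, $l\ge2$ and rational $\beta\in[0,1]$, with $E$ as in* (4.2). *Consider the problem of deciding whether $\inf_X\varphi_\beta<\theta$ for a given rational $\theta$, where $X$ is a box, $A$ is affine and $F$ does not depend on $x$.*

(i) *If it can be decided for box followers in time $O(L^\alpha)$ with $\alpha\ge1$, then $\alpha\ge c_*E$.*

(ii) *If it can be decided for network followers in time $O(L^{\alpha\log L})$ with $\alpha>0$, then $\alpha\ge c_*E$.*

(iii) *For $n\ge2$, both bounds also hold for testing local optimality, where $X$ is a polytope, $A$ is linear, and $F$ is affine in each of $x$ and $z$.*

*Proof* Put $g=1$ in (i) and $g=k$ in (ii). Given a formula with $\nu$ variables, choose the least $k$ with $Ekg\ge13\nu$. For large $\nu$, we have $kg\le26\nu/E$.

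By Theorem 4.3 and Proposition 5.1, an equivalent instance can be built in time $2^{O(k)}$, and hence has length $2^{O(k)}$. In both cases, building it and running the assumed algorithm takes time

$$2^{O(\alpha kg)}=2^{O(\alpha\nu/E)}$$

for large $\nu$. The constant in this exponent is absolute. ETH therefore bounds $\alpha/E$ from below by a positive constant.

For (iii), take such an instance with $n-1$ upper-level variables. This reduces $E$ by a factor of at most $2$. Add a variable $x_0$ and put

$$X'=\{(x_0,x_0x)\mid0\le x_0\le1,\ x\in X\},\qquad A'(x_0,x_0x)=x_0A(x),\qquad F'=x_0(F-\theta).$$

Then $X'$ is a polytope and $A'$ is linear. Multiplying all objectives by $x_0>0$ preserves weak efficiency, and $F'=0$ when $x_0=0$. The new value function is therefore

$$\varphi'_\beta(x_0,x_0x)=x_0\big(\varphi_\beta(x)-\theta\big).$$

If $\inf_X\varphi_\beta\ge\theta$, the origin is a global minimizer. Otherwise $\varphi'_\beta$ decreases linearly along a feasible segment starting at the origin. Testing the origin thus decides the original question. □

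The product also appears in a count that needs no complexity assumption.

**Corollary 5.1** *Fix $n$ and $l$, and consider instances of length at most $L$, for large $L$. The largest possible number of different sets $\Psi_{\rm wef}(x)$, $x\in X$, is $L^{\Theta(nl)}$ for box followers and $L^{\Theta(nl\log L)}$ for network followers. The number of different sets $\Psi(x,y)$ is only $L^{O(n+l)}$ and $L^{O((n+l)\log L)}$, respectively.*

*Proof* In the schemes of Theorem 5.1, the leaf determines $\Psi(x,y)$. Hence the profile determines $\Psi_{\rm wef}(x)$. The upper bounds follow from Theorem 4.1 and Corollary 4.1. The lower bounds follow from Theorem 4.3(ii) and Proposition 5.1, with $k$ a small constant multiple of $\log L$. □

**Remark 5.1** The bound in Theorem 5.2(i) is not caused by ties or by discontinuity of $\varphi_p$. For every coordinate $z_i$ of a box detector with tolerance $\epsilon$, add $\epsilon z_i^2/20$ to each lower-level objective. That coordinate now rises from $0$ to $1$ over a parameter interval of length $\epsilon/10$, and the conditions on $\chi$ in Definition 4.2 remain valid. The same reduction therefore works for strongly convex separable quadratic objectives. In that case $\Psi$ is single-valued and Lipschitz continuous, and (1.3) has a solution.

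**Remark 5.2** For $g=1$ and $l\ge14$, Step 3 in the proof of Theorem 4.3 also encodes satisfiability by the following sentence: there exists $x\in X$ such that, for all $\lambda\in\Lambda$, no clause has all its inputs within $\epsilon/2$ of their digit sets. This sentence has length $2^{O(k)}$ and contains only linear inequalities. Under ETH, the product of the block sizes in the exponent of the general decision algorithms [17, 18] is thus necessary already for two blocks and linear inequalities.

## 6 Conclusions

Under Hypotheses 1 and 2, we have given an exact algorithm and an exact local optimality test for the pessimistic and partial cooperation formulations considered in [2]. The cost is governed by $2n$ copies of the scalarized follower, and it may be exponential for an unrestricted linear lower level. For box and network followers, the exponent is optimal under ETH up to a constant factor. It is proportional to $n+l$ under full cooperation and to $nl$ for every smaller degree of cooperation, with an additional factor $\log L$ for networks.

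We have not determined the constant factors in these exponents. It would also be useful to find the corresponding exponents for assignment and transportation followers, for which the doubling scheme of Theorem 5.1 is not available.
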